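# Three Gradients per Iteration Are Necessary and Sufficient to Match Over-Relaxed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** França and Bento (2015) gave an explicit convergence rate for the over-relaxed Alternating Direction Method of Multipliers (ADMM). Its best value is $1-2/(1+\sqrt\kappa)$, where $\kappa$ is the condition number. Each iteration of ADMM, however, solves a subproblem in the smooth term exactly. If only one gradient of that term is allowed per iteration, the optimal rate is known to be $1-1/\sqrt\kappa$, which is about half as fast. In this paper we find the optimal rate for every number of gradients per iteration. With two gradients it is $1-3/(1+\sqrt{1+3\kappa})$. With three it is exactly the rate of optimally tuned ADMM, for every $\kappa$, and further work on the smooth term does not improve it. The upper bounds come from one explicit algorithm, and the lower bounds hold for all deterministic methods. For $\kappa\ge4$ they agree up to a universal constant, for every horizon and every prescribed schedule of gradient evaluations.

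## I. Introduction

This paper concerns the problem
$$
\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad Ax+Bz=c, \tag{1}
$$
with $x,c\in\mathbb R^d$, $z\in\mathbb R^{d'}$ and matrices of matching sizes. The following hypotheses are in force everywhere.

**Assumption 1.**

1. The function $g$ is closed, proper and convex.
2. The function $f$ belongs to $S_d(m,L)$, the class of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $0<m\le L<\infty$.
3. The matrix $A$ is nonsingular and the columns of $B$ are linearly independent.

Over-relaxed ADMM, with relaxation $\alpha>0$ and penalty $\rho>0$, is the iteration
$$
\begin{aligned}
x_{t+1}&=\arg\min_x\ f(x)+\tfrac\rho2\|Ax+Bz_t-c+u_t\|^2,\\
z_{t+1}&=\arg\min_z\ g(z)+\tfrac\rho2\|\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz-\alpha c+u_t\|^2,\\
u_{t+1}&=u_t+\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz_{t+1}-\alpha c .
\end{aligned} \tag{2}
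$$
We call the first two lines the $x$-update and the $z$-update. França and Bento [1] obtained an explicit rate for (2) by solving the semidefinite program of [2], [3]. They observed that its best value equals Nesterov's lower bound for first-order methods [5], and read this as a sign that ADMM is nearly optimal.

That comparison involves two different oracles. An $x$-update is an exact minimization, so Nesterov's bound does not apply to it. Moreover, methods that use one gradient per iteration cannot reach that bound [8]. This leaves a natural question. How much work on $f$ is needed, per $z$-update, to obtain the rate in [1]?

The answer is three gradients. We prove that the best rate with $k$ gradients per $z$-update is
$$
\tau_1=1-\frac1{\sqrt\kappa},\qquad
\tau_2=1-\frac{3}{1+\sqrt{1+3\kappa}},\qquad
\tau_k=1-\frac{2}{1+\sqrt\kappa}\quad(k\ge3). \tag{3}
$$

## II. Main Results

Let $\sigma_1(A)$ and $\sigma_d(A)$ be the extreme singular values of $A$, and put
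$$
\hat m=\frac{m}{\sigma_1^2(A)},\qquad \hat L=\frac{L}{\sigma_d^2(A)},\qquad \kappa=\frac{\hat L}{\hat m},\qquad \bar\rho=\sqrt{\hat m\hat L}.
$$
We assume $\kappa>1$. Our benchmark is the following result, which is not used in the proofs.

**Theorem 2** (See [1], [4]). *Let $0<\alpha\le2$ and $\rho=\rho_0\bar\rho$. The pair $(z_t,u_t)$ in (2) approaches its fixed point with error $O(\tau^t)$, where*
$$
\tau=1-\frac{\alpha}{1+\max(\rho_0,\rho_0^{-1})\sqrt\kappa}.
$$
*No smaller $\tau$ is valid for (2) on all problems with condition number $\kappa$.*

The range $\alpha<2$ is treated in [1], and the analysis of Giselsson and Boyd [4] also covers $\alpha=2$. The best value, at $\alpha=2$ and $\rho_0=1$, is $\tau_3$.

The results closest to ours concern one gradient per iteration. For $g=0$, the rate $\tau_1$ is attained by the triple momentum method [6] and by the method of Taylor and Drori [7]. Drori and Taylor [8] proved that it is optimal. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [9] recently attained it for arbitrary $g$, so the case $k=1$ of (3) is theirs. In these works the gradient is the only resource that is counted.

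Several gradient steps per proximal step are used in inexact ADMM [10] and in local training methods [11], [12]. Lower bounds for proximal oracles appear in [13]. These results give orders of magnitude, which do not separate the rates in (3). To our knowledge, the rate $\tau_2$ is new, and no method was known to attain $\tau_3$ with a number of gradients per iteration independent of $\kappa$.

To define the class of methods we change variables to $s=Ax$. Let $\phi(s)=f(A^{-1}s)/\bar\rho$. Let $\psi(s)=g(z)/\bar\rho$ if $s=c-Bz$, and $\psi(s)=+\infty$ if there is no such $z$. With
$$
\epsilon=\kappa^{-1/2},\qquad G=1-\epsilon^2,\qquad R=\sqrt{3+\epsilon^2},
$$
problem (1) becomes
$$
\text{minimize}\quad\phi(s)+\psi(s),\qquad \phi\in S_d(\epsilon,1/\epsilon),\quad \psi\text{ closed, proper and convex}. \tag{4}
$$
It has a unique solution $s_*$, and $u_*=-\nabla\phi(s_*)$ lies in $\partial\psi(s_*)$. An $x$-update evaluates $\operatorname{prox}_{\gamma\phi}$ and a $z$-update evaluates $\operatorname{prox}_{\gamma\psi}$, where $\gamma=\bar\rho/\rho$. A gradient of $\phi$ costs one gradient of $f$ and solves with $A$ and $A^T$, as in the gradient descent comparison of [1]. Conversely, every problem (4) is of the form (1) with $A=I$, $B=-I$ and $c=0$.

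A *schedule* is a list $\mathbf k=(k_1,\dots,k_T)$ of positive integers. A *$\mathbf k$-method* is a deterministic algorithm that receives $\kappa$ and a point $s_0$, runs for $T$ iterations, and returns a point $\hat s$. In iteration $t$ it evaluates $\phi$ and $\nabla\phi$ at no more than $k_t$ points, and then makes at most one $z$-update. The query points, the values of $\gamma$ and the output may depend in any way on earlier answers. The minimax error is
$$
\mathcal E(\mathbf k)=\inf_{\mathbf k\text{-methods}}\ \sup\ \frac{\|\hat s-s_*\|}{\|s_0-s_*\|},
$$
where the supremum runs over all dimensions, all problems (4) and all $s_0\ne s_*$.

In this notation the rates (3) satisfy
$$
\begin{aligned}
\tau_1&=1-\epsilon, & \tau_2&=1+\epsilon^2-\epsilon R, & \tau_3&=\frac{1-\epsilon}{1+\epsilon},\\
G/\tau_1&=1+\epsilon, & G/\tau_2&=1+\epsilon^2+\epsilon R, & G/\tau_3&=(1+\epsilon)^2 .
\end{aligned} \tag{5}
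$$
Since $1<R<2$, we have $0<\tau_3<\tau_2<\tau_1<1$.

We first describe the algorithm. Write
$$
\phi(w)=\tfrac\epsilon2\|w\|^2+G\,h(w). \tag{6}
$$
Then $\phi\in S_d(\epsilon,1/\epsilon)$ exactly when $h$ is convex with $1/\epsilon$-Lipschitz gradient. One gradient of $\phi$ at $w$ yields both
$$
a(w)=\nabla h(w)\qquad\text{and}\qquad b(w)=w-\epsilon\,a(w).
$$
For $\theta$ in the interval $J=[(1-\epsilon)^2,(1+\epsilon)^2]$, define the nonnegative weights
$$
\lambda(\theta)=\frac{(1+\epsilon)^2-\theta}{4\epsilon},\qquad \mu(\theta)=\frac{\theta-(1-\epsilon)^2}{4\epsilon}.
$$
They satisfy
$$
\lambda+\mu=1,\qquad (1-\epsilon)^2\lambda+(1+\epsilon)^2\mu=\theta. \tag{7}
$$
The parameters of the algorithm are the increasing lists
$$
\begin{aligned}
\Theta_1&=(\tau_1G,\ G/\tau_1),\\
\Theta_2&=(\tau_2G,\ G,\ G/\tau_2),\\
\Theta_k&=\big((1-\epsilon)^2,\ 1-\epsilon,\ (1-\epsilon)(1+\epsilon)^2,\ (1+\epsilon)^2\big)\qquad(k\ge3).
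\end{aligned}
$$
Each $\Theta_k$ runs from $\tau_kG$ to $G/\tau_k$ and lies in $J=[\tau_3G,G/\tau_3]$.

> **Algorithm 1.** Splitting with at most three gradients per iteration.
>
> **Initialize** $w=s_0$, $\ p=b(w)+a(w)$, $\ r=b(w)-a(w)$.
>
> **For** $t=1,\dots,T$:
>
> 1. *Gradient steps.* For each pair $\theta<\theta'$ of consecutive entries of $\Theta_{k_t}$, in increasing order, put $\delta=(\theta'-\theta)/(4\epsilon)$ and $\sigma=\theta'/4$, and update in turn
> $$w\leftarrow\frac{\theta}{\theta'}\,b(w)+\Big(1-\frac{\theta}{\theta'}\Big)\frac{p+r}2+\epsilon\,\frac{p-r}2,\qquad v\leftarrow a(w)-\frac{p-r}2,$$
> $$p\leftarrow p+\frac{\sigma-\delta}{\lambda(\theta')}\,v,\qquad r\leftarrow r-\frac{\sigma+\delta}{\mu(\theta')}\,v .$$
> If $\lambda(\theta')=0$, leave $p$ unchanged.
>
> 2. *$z$-update.* Set $s_t=\operatorname{prox}_\psi\big((1-\epsilon)r\big)$ and $u_t=(1-\epsilon)r-s_t$.
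>
> 3. *Averaging* (if $t<T$). Let $\theta$ be the last entry of $\Theta_{k_t}$ and $\theta'$ the first entry of $\Theta_{k_{t+1}}$. Update
> $$p\leftarrow\beta p+(1-\beta)\frac{s_t-u_t}{1+\epsilon},\qquad \beta=\frac{\lambda(\theta)/\theta}{\lambda(\theta')/\theta'} .$$

The vector $b(w)$ is stored between steps. Hence the initialization costs one gradient, and iteration $t$ costs $\min(k_t,3)$ gradients. The $z$-update uses the penalty $\bar\rho$ that is optimal for ADMM.

**Theorem 3.** *For every problem (4), the iterates of Algorithm 1 satisfy*
$$
\big(\|s_t-s_*\|^2+\|u_t-u_*\|^2\big)^{1/2}\le 3\,\Gamma(s_0)\prod_{l=1}^t\tau_{k_l}, \tag{8}
$$
*where*
$$
\Gamma(s)^2=\frac2\epsilon\big[\phi(s)-\phi(s_*)-\langle\nabla\phi(s_*),s-s_*\rangle\big]\le\kappa\|s-s_*\|^2 .
$$

*Proof.* Put $a_*=a(s_*)$ and $b_*=b(s_*)$. Then $s_*=b_*+\epsilon a_*$ and $-u_*=a_*+\epsilon b_*$. The vectors $p$ and $r$ are estimates of
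$$
p_*=b_*+a_*=\frac{s_*-u_*}{1+\epsilon},\qquad r_*=b_*-a_*=\frac{s_*+u_*}{1-\epsilon}.
$$
A tilde denotes the difference from the starred value, as in $\tilde p=p-p_*$. A prime denotes the value after a step. As in the Lyapunov functions of [7], [9], we use
$$
D(w)=h(w)-h(s_*)-\langle a_*,w-s_*\rangle-\tfrac\epsilon2\|a(w)-a_*\|^2 .
$$
A convex function with $1/\epsilon$-Lipschitz gradient obeys [5, Theorem 2.1.5]
$$
h(w)\ge h(w')+\langle \nabla h(w'),w-w'\rangle+\tfrac\epsilon2\|\nabla h(w)-\nabla h(w')\|^2 . \tag{9}
$$
Rearranged, this says that
$$
D(w')-D(w)\le\langle a(w')-a_*,\ b(w')-b(w)\rangle\qquad\text{for all }w,w'. \tag{10}
$$
In particular $D\ge D(s_*)=0$. We follow the quantity
$$
V=\frac{Q}{\theta}+\frac{D(w)}\epsilon,\qquad Q=\lambda(\theta)\|\tilde p\|^2+\mu(\theta)\|\tilde r\|^2,
$$
where $\theta$ is the current list entry. We show that a gradient step multiplies $V$ by at most $\theta/\theta'$, and that the rest of the iteration does not increase $V$.

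*The lists.* Every pair of consecutive entries $\theta<\theta'$ satisfies
$$
\frac{\theta}{\theta'}+\theta'+\frac{G^2}{\theta}\le3+\epsilon^2. \tag{11}
$$
Indeed, by (5) the left side takes the following values.

- For $\Theta_1$ it is $(1-\epsilon)^2+2(1+\epsilon)=3+\epsilon^2$.
- For both pairs of $\Theta_2$ it is $\tau_2+G+G/\tau_2=3+\epsilon^2$.
- For the outer pairs of $\Theta_3$ it is $2(1-\epsilon)+(1+\epsilon)^2=3+\epsilon^2$.
- For the middle pair of $\Theta_3$ it is $(1+\epsilon)^{-2}+2(1-\epsilon)(1+\epsilon)^2$. This is at most $3+\epsilon^2-2\epsilon^3$, because $(1+\epsilon)^{-2}\le1-2\epsilon+3\epsilon^2$.

*A gradient step.* Write $\lambda'=\lambda(\theta')$ and $\mu'=\mu(\theta')$, and note that $\mu'>0$. Expanding the definitions gives the identity
$$
\mu'(\sigma-\delta)^2+\lambda'(\sigma+\delta)^2-4\sigma\lambda'\mu'
=\frac{\theta\theta'}{16\epsilon^2}\Big(\frac{\theta}{\theta'}+\theta'+\frac{G^2}{\theta}-3-\epsilon^2\Big).
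$$
When $\lambda'>0$, it follows from (11) that
$$
\frac{(\sigma-\delta)^2}{\lambda'}+\frac{(\sigma+\delta)^2}{\mu'}\le4\sigma. \tag{12}
$$
The case $\lambda'=0$ occurs only for the last pair of $\Theta_3$. There $\mu'=1$ and $\sigma=\delta=(1+\epsilon)^2/4<1$, so (12) holds with its first term omitted. In both cases
$$
Q'\le\lambda'\|\tilde p\|^2+\mu'\|\tilde r\|^2+2\big\langle v,(\sigma-\delta)\tilde p-(\sigma+\delta)\tilde r\big\rangle+4\sigma\|v\|^2 .
$$
Let $e_a=(\tilde p-\tilde r)/2$ and $e_b=(\tilde p+\tilde r)/2$. Since $\lambda'=\lambda(\theta)-\delta$ and $\mu'=\mu(\theta)+\delta$, the right side equals
$$
Q-4\delta\langle e_a,e_b\rangle+4\langle v,\sigma e_a-\delta e_b\rangle+4\sigma\|v\|^2
=Q-4\langle e_a+v,\ \delta e_b-\sigma v\rangle .
$$
Abbreviate $b=b(w)$, $a'=a(w')$ and $b'=b(w')$. The definitions of $v$ and $w'$ give
$$
\tilde a'=e_a+v,\qquad \theta'\tilde b'-\theta\tilde b=4\epsilon(\delta e_b-\sigma v).
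$$
Therefore
$$
\epsilon(Q-Q')\ge\theta\langle\tilde a',b'-b\rangle+(\theta'-\theta)\langle\tilde a',\tilde b'\rangle\ge\theta'D(w')-\theta D(w).
$$
The last inequality applies (10) to the pairs $(w,w')$ and $(s_*,w')$. This proves $\theta'V'\le\theta V$. Since $\Theta_k$ runs from $\tau_kG$ to $G/\tau_k$, the gradient steps of iteration $t$ multiply $V$ by at most $\tau_{k_t}^2$.

*The $z$-update and the averaging.* We have $u_t\in\partial\psi(s_t)$, so $\langle\tilde s_t,\tilde u_t\rangle\ge0$. As $\tilde s_t+\tilde u_t=(1-\epsilon)\tilde r$, this gives
$$
\|\tilde s_t-\tilde u_t\|^2\le\|\tilde s_t\|^2+\|\tilde u_t\|^2\le(1-\epsilon)^2\|\tilde r\|^2 . \tag{13}
$$
In the averaging step $\theta'<G<\theta$. Hence $\Delta=\lambda(\theta')/\theta'-\lambda(\theta)/\theta$ is positive and $0\le\beta<1$. Convexity of the squared norm and (13) give
$$
\frac{\lambda(\theta')}{\theta'}\|\tilde p'\|^2\le\frac{\lambda(\theta)}{\theta}\|\tilde p\|^2+\Delta\,\tau_3^2\|\tilde r\|^2 .
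$$
By (7), $\mu(\theta')/\theta'-\mu(\theta)/\theta=-\Delta\tau_3^2$. The vectors $r$ and $w$ do not change, so $V'\le V$.

*The first and last values of $V$.* Let $\Gamma=\Gamma(s_0)$ and $y=\nabla\phi(s_0)-\nabla\phi(s_*)$. Strong convexity gives $\|\tilde s_0\|\le\Gamma$, and (9) applied to $\phi$ gives $\|y\|\le\Gamma$. Initially $(1+\epsilon)\tilde p=\tilde s_0+y$ and $(1-\epsilon)\tilde r=\tilde s_0-y$. By (7), $G^2Q/\theta$ is then a convex combination of the numbers $\|\tilde s_0\pm y\|^2\le4\Gamma^2$. By (6), $G^2D(s_0)\le G\,D(s_0)\le\epsilon\Gamma^2/2$. The initial value of $G^2V$ is thus at most $9\Gamma^2/2$.

At each $z$-update $\theta>G$, so $\mu(\theta)/\theta\ge\mu(G)/G=1/(2+2\epsilon)$. By (13),
$$
\|\tilde s_t\|^2+\|\tilde u_t\|^2\le2(1+\epsilon)(1-\epsilon)^2V\le2G^2V\le9\Gamma^2\prod_{l\le t}\tau_{k_l}^2 .
$$
The stated bound on $\Gamma(s)$ holds because $\nabla\phi$ is $1/\epsilon$-Lipschitz. ∎

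The number three has a geometric explanation. If we write $\theta=|e^{i\vartheta}-\epsilon|^2$, then $J$ becomes the half circle $0\le\vartheta\le\pi$. Equality holds in (11) when the chord from $e^{i\vartheta}$ to $e^{i\vartheta'}$ has length $\sqrt{\theta'}$, which tends to $1$ as $\kappa\to\infty$. Three unit chords span a half circle. Accordingly, $1-\tau_k\sim2\sin(k\pi/6)/\sqrt\kappa$ for $k=1,2,3$.

We next show that the product in (8) cannot be improved by any method.

**Theorem 4.** *Suppose that a $\mathbf k$-method makes at most $N$ queries in total, and let $d\ge N+2T+2$ and $s_0=0$. There is a problem (4) in $\mathbb R^d$, with $\psi$ the indicator of a subspace and $s_*\ne0$, on which*
$$
\|\hat s-s_*\|\ge\|s_0-s_*\|\prod_{t=1}^T\tau_{k_t}. \tag{14}
$$
*This remains true if each iteration may end with several $z$-updates, and if iterations with $k_t\ge3$ may begin with any number of gradients and exact $x$-updates, all counted in $N$.*

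*Proof.* We build a function whose gradient reveals one coordinate at a time, extending the construction of Drori and Taylor [8, Theorem 4]. Their gradient vanishes at the solution. Ours does not, and is balanced by constraints that tie pairs of coordinates together. This makes the solution decay more slowly along the chain.

*A chain of coordinates.* Let $E_i\subseteq\mathbb R^n$ be the span of the first $i$ coordinate vectors, with $E_0=\{0\}$. Given $\nu,a,b\in\mathbb R^n$, put
$$
I_i=\nu_ib_i,\qquad O_i=(\nu_i+a_i)(b_i-\epsilon\nu_i),\qquad I_{n+1}=0,
$$
and suppose that
$$
\nu_i\ge0,\qquad\nu_i+a_i\ge0,\qquad O_i=I_{i+1}\qquad(1\le i\le n). \tag{15}
$$
Let $\xi_i=(a_1,\dots,a_{i-1},-\nu_i,0,\dots,0)$ for $i\le n$, and let $\xi_{n+1}=a$. Let $K_i$ be the convex hull of $\xi_1,\dots,\xi_i$, and define
$$
h(s)=\max_{\xi\in K_{n+1}}\ \langle\xi,s-b\rangle-\tfrac\epsilon2\|\xi\|^2 .
$$
This function is convex. Its gradient is the maximizer, namely the projection of $(s-b)/\epsilon$ onto $K_{n+1}$, and so is $1/\epsilon$-Lipschitz. Define $\phi\in S_n(\epsilon,1/\epsilon)$ by (6). At $\bar s=b+\epsilon a$ we have $\nabla h(\bar s)=a$, and hence $\nabla\phi(\bar s)=a+\epsilon b$.

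We claim that, for $1\le i\le n$,
$$
s\in E_{i-1}\quad\Longrightarrow\quad\nabla h(s)\in K_i. \tag{16}
$$
Let $\xi$ be the maximizer over $K_i$, and put $v=s-b-\epsilon\xi$. Optimality gives $\langle v,\xi_j-\xi\rangle\le0$ for $j\le i$. To extend this to all $j$, and so prove (16), it suffices to show that $\langle v,\xi_j-\xi_i\rangle\le0$ for $j>i$.

The vector $\xi_j-\xi_i$ vanishes before coordinate $i$, and its $i$th coordinate is $\nu_i+a_i$. The vector $s-\epsilon\xi$ vanishes after coordinate $i$, and its $i$th coordinate lies in $[0,\epsilon\nu_i]$. Thus
$$
\langle s-\epsilon\xi,\ \xi_j-\xi_i\rangle\le\epsilon\nu_i(\nu_i+a_i).
$$
On the other hand, (15) gives
$$
\langle b,\xi_{l+1}-\xi_l\rangle=(\nu_l+a_l)b_l-I_{l+1}=\epsilon\nu_l(\nu_l+a_l)\ge0 .
$$
Summing over $i\le l<j$ yields $\langle b,\xi_j-\xi_i\rangle\ge\epsilon\nu_i(\nu_i+a_i)$, and (16) follows. Note that $K_i\subseteq E_i$, and that $K_i\subseteq E_{i-1}$ if $\nu_i=0$.

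*The blocks.* We assemble $\nu,a,b$ from the blocks below. Each row describes one coordinate.

| Block | $\nu_i$ | $a_i$ | $b_i$ | $I_i$ | $O_i$ | $\bar s_i/G$ | $\partial_i\phi(\bar s)/G$ |
|---|---|---|---|---|---|---|---|
| Type 1 | $1$ | $-\epsilon$ | $1$ | $1$ | $(1-\epsilon)^2$ | $1$ | $0$ |
| Type 2, first | $2$ | $\tau_2-2$ | $R$ | $2R$ | $\tau_2(R-2\epsilon)$ | $R-\epsilon$ | $-1$ |
| Type 2, second | $\tau_2$ | $\tau_2$ | $R-2\epsilon$ | $\tau_2(R-2\epsilon)$ | $2R\tau_2^2$ | $R-\epsilon$ | $1$ |
| Type 3, first | $1+\epsilon$ | $-1-\epsilon$ | $1+\epsilon$ | $(1+\epsilon)^2$ | $0$ | $1$ | $-1$ |
| Type 3, second | $0$ | $1-\epsilon$ | $1-\epsilon$ | $0$ | $(1-\epsilon)^2$ | $1$ | $1$ |
| Final | $\epsilon$ | $-\epsilon$ | $1$ | $\epsilon$ | $0$ | $1$ | $0$ |

The last four columns follow from $\nu_i,a_i,b_i$. For type 2 one uses $\tau_2=1-\epsilon(R-\epsilon)$ and its consequence $(R+\epsilon)\tau_2=R-2\epsilon$.

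Call the first $I_i$ of a block its input, and the last $O_i$ its output. For type $k$, the output is $\tau_k^2$ times the input. Let block $t$ have type $\min(k_t,3)$ for $t\le T$, and let block $T+1$ be the final block, so that $n\le2T+1$. Multiply the entries $\nu_i,a_i,b_i$ of block $t$ by the positive number that makes its input equal to
$$
\pi_t=\prod_{l<t}\tau_{k_l}^2 .
$$
Then (15) holds.

Let $W\subseteq\mathbb R^n$ be the subspace on which the two coordinates of each block of type 2 or 3 are equal. The table shows that $\bar s\in W$ and $\nabla\phi(\bar s)\perp W$. Hence $\bar s$ minimizes $\phi$ on $W$.

In every block,
$$
\frac{\epsilon}{G^2}\sum_i\bar s_i^2\le\text{input}-\text{output}.
$$
This inequality is invariant under the scaling. For types 1 and 3 it reads $\epsilon\le\epsilon(2-\epsilon)$ and $2\epsilon\le4\epsilon$. For type 2 it reads $2\epsilon(R-\epsilon)^2\le2R\epsilon(R-\epsilon)(1+\tau_2)$. For the final block it is an equality. Summing over the blocks, we obtain
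$$
\|\bar s\|^2\le\frac{G^2}\epsilon,\qquad \bar s_n^2=\frac{G^2}\epsilon\,\pi_{T+1}. \tag{17}
$$

*Hiding the coordinates.* We use a resisting oracle in the manner of [14]; see [13] for proximal queries. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, let
$$
\phi_U(q)=\tfrac\epsilon2\|q\|^2+G\,h(U^Tq),
$$
and let $\psi_U$ be the indicator of $UW$. This is a problem (4) with solution $s_*=U\bar s$. If $\Pi$ is the orthogonal projection onto $W$, then
$$
\begin{aligned}
\nabla\phi_U(q)&=\epsilon q+G\,U\nabla h(U^Tq),\\
\operatorname{prox}_{\gamma\phi_U}(q)&=U\operatorname{prox}_{\gamma\phi}(U^Tq)+(q-UU^Tq)/(1+\gamma\epsilon),\\
\operatorname{prox}_{\gamma\psi_U}(q)&=U\Pi U^Tq .
\end{aligned}
$$
We fix the columns of $U$ in order while the method runs. Each new column is a unit vector orthogonal to the earlier columns and to all points queried so far. Thus, if $q$ is queried when $j$ columns are fixed, then $U^Tq$ is already determined and lies in $E_j$.

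At the start of iteration $t$, exactly the columns of blocks $1,\dots,t-1$ are fixed. We proceed as follows.

- If $k_t\le2$, block $t$ has $k_t$ coordinates. After each gradient query we fix one more column. By (16), the answer depends only on the columns now fixed.
- If $k_t\ge3$, we fix the first column of block $t$ at once. Let $j$ be its index. Since $\nu_{j+1}=0$, (16) shows that $\nabla\phi$ maps $E_j$ into itself. So does $\operatorname{prox}_{\gamma\phi}$, because the minimizer over $E_j$ of the proximal objective has zero gradient in $\mathbb R^n$. No further column is needed to answer gradient queries or $x$-updates.
- In both cases we then fix the remaining columns of block $t$. The projection $\Pi$ acts within blocks, so the $z$-updates of this iteration are determined.

After the last iteration we fix column $n$, choosing it orthogonal to $\hat s$ as well. Each choice is subject to at most $n+N<d$ linear conditions, so it is possible. All answers agree with the completed problem, and the method therefore returns $\hat s$ on it. Along column $n$ we find $\|\hat s-s_*\|\ge|\bar s_n|$, and (17) gives (14). ∎

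A short initial phase removes the factor $\sqrt\kappa$ that separates (8) from (14).

**Corollary 5.** *For every $\kappa>1$ and every schedule,*
$$
\prod_{t=1}^T\tau_{k_t}\ \le\ \mathcal E(\mathbf k)\ \le\ C_\kappa\prod_{t=1}^T\tau_{k_t},\qquad C_\kappa=6\,\tau_3^{-1-\sqrt\kappa}, \tag{18}
$$
*and $C_\kappa\le162$ for $\kappa\ge4$. In particular, $\mathcal E(k,\dots,k)^{1/T}\to\tau_k$ as $T\to\infty$.*

*Proof.* The lower bound is Theorem 4. For the upper bound let $j=\lfloor\sqrt\kappa\rfloor$. If $T\le j+1$, it is enough to return $s_0$.

Otherwise, spend the first $j$ iterations on FISTA, which uses one gradient and one $z$-update in each. By [15, Theorem 10.34], its output $s$ satisfies
$$
(\phi+\psi)(s)-(\phi+\psi)(s_*)\le\frac{2\|s_0-s_*\|^2}{\epsilon(j+1)^2}\le2\epsilon\|s_0-s_*\|^2 .
$$
The left side is at least $\epsilon\Gamma(s)^2/2$, since $-\nabla\phi(s_*)\in\partial\psi(s_*)$. Hence $\Gamma(s)\le2\|s_0-s_*\|$.

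Use iteration $j+1$ to initialize Algorithm 1 at $s$, and run it on the rest of the schedule. Theorem 3 bounds the relative error by $6\prod_{t>j+1}\tau_{k_t}$. Each omitted factor is at least $\tau_3$, which proves (18). Finally,
$$
\ln(C_\kappa/6)=2(1+\epsilon)\sum_{i\ge0}\frac{\epsilon^{2i}}{2i+1}
$$
increases with $\epsilon$, and $C_4=162$. ∎

We can now compare ADMM with methods that use only gradients of $f$. By (18), an infinite schedule has minimax rate $\tau_3$ if and only if the iterations with fewer than three gradients have density zero. By the last part of Theorem 4, exact $x$-updates do not give a rate below $\tau_3$, even when combined with momentum or with the adaptive re-tuning of $\alpha$ and $\rho$ mentioned in [1].

## III. Numerical Results

The numbers in this section are evaluations of the formulas above. The table lists the optimal rates and, in parentheses, the number $\ln10/\ln(1/\tau_k)$ of iterations per decimal digit of accuracy.

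| $\kappa$ | One gradient | Two gradients | Three gradients, or ADMM |
|---|---|---|---|
| $16$ | $0.7500$ (8.0) | $0.6250$ (4.9) | $0.6000$ (4.5) |
| $10^2$ | $0.9000$ (21.9) | $0.8365$ (12.9) | $0.8182$ (11.5) |
| $10^4$ | $0.9900$ (229) | $0.9828$ (133) | $0.9802$ (115) |

At $\kappa=16$ the parameters of both constructions are rational, which gives a quick check of the case $k=2$. We have $R=7/4$, $\tau_2=5/8$ and $\Theta_2=(75/128,\,15/16,\,3/2)$, and both sides of (11) equal $49/16$. The block of type 2 has input $7/2$ and output $175/128=(5/8)^2\cdot7/2$. On this block $\bar s=(45/32,\,45/32)$ and $\nabla\phi(\bar s)=(-15/16,\,15/16)$.

Corollary 5 also determines how to divide the work between $f$ and $g$. Suppose that a gradient costs $1$ and a $z$-update costs $M$. Among prescribed schedules, the best asymptotic decrease of the logarithm of the error per unit cost is
$$
\max_{k\in\{1,2,3\}}\frac{\ln(1/\tau_k)}{k+M}.
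$$
As $\kappa\to\infty$, the numerators approach the proportion $1:\sqrt3:2$. In this limit one gradient is best for $M<(\sqrt3-1)/2\approx0.37$, three are best for $M>1+2\sqrt3\approx4.46$, and two are best in between. Thus, for equal costs and large $\kappa$, the customary alternation of one gradient with one proximal step is suboptimal, whatever its coefficients.

## IV. Conclusion

We determined the optimal convergence rate for problem (1) as a function of the number of gradients of $f$ per $z$-update. The best rate in [1] cannot be lowered, but the cost of attaining it can. Three gradients take the place of the exact $x$-update for every $\kappa>1$, while two fall short for every $\kappa>1$.

Our lower bound applies to deterministic methods whose gradient budgets are fixed in advance, in a dimension that grows with the number of queries. We do not know whether (18) extends to randomized methods, or whether a method can gain by choosing the budgets from the answers it receives.
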